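# Learning Identifiable Gaussian Bayesian Networks with Bounded Variances: Automatic Sparsity and Its Exponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Bayesian networks with equal noise variance are identifiable from observational data. Ghoshal and Honorio bounded the cost of learning them by $O(k^4\log p)$ samples, for $p$ variables and Markov blankets of size $k$, treating the marginal variances and the entries of the precision matrix as constants. In this paper we determine how far that bound can be improved. We first show that, under this convention, sparsity is automatic. If all edge weights have magnitude at least $\alpha$, then $k\le e^{O(1/\alpha^2)}$ regardless of $p$, and exponentially large blankets do occur. We then construct networks in this class on which every estimator needs $\Omega(k)$ samples, for every $k$ up to $e^{c/\alpha^2}$. In that range the minimax sample complexity is $\Theta(k+\alpha^{-4}\log p)$, and it is attained in polynomial time. The same construction gives networks with weights of constant size, bounded variances and out-degree $O(\log p)$ that need $\Omega(p)$ samples. The logarithmic out-degree is the least possible.

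## 1 Introduction

**Motivation.** The directed acyclic graph (DAG) of a Gaussian Bayesian network (GBN) is determined by its distribution when all noise variables share one variance $\sigma^2$ [10]. Ghoshal and Honorio [4] proposed a polynomial-time method for recovering it from $O(k^4\log p)$ samples, and compared this with an information-theoretic benchmark of $k\log p$.

Their full bound involves the largest marginal variance and a norm of the precision matrix. It becomes $k^4\log p$ once the variances and the precision entries are regarded as constants. We ask for the best possible bound under that convention. This raises a prior question: how large can $k$ be when those quantities are bounded?

**Contribution.** Suppose the marginal variances are at most $V\sigma^2$, the diagonal of the precision matrix is at most $\tau/\sigma^2$, and the edge weights have magnitude at least $\alpha$.

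1. We prove that out-degree at most $D$ forces in-degree at most $eDV^D/\alpha^2$, and that the base $V$ is optimal (Theorem 1, Proposition 1). Since out-degrees are at most $(\tau-1)/\alpha^2$, the blanket size is bounded independently of $p$.
2. Our main result is a lower bound of order $\min\{k,V^{c\tau/\alpha^2}\}$ on the number of samples (Theorem 2). It applies to all estimators, even those told the whole DAG except the direction of one edge. Hence no guarantee polynomial in $V$, $\tau$, $1/\alpha$ and $\log p$ exists.
3. We match the dependence on $k$ with a polynomial-time algorithm that uses $O(k+V\tau^2\alpha^{-4}\log p)$ samples (Theorem 3).

Thus the factor $k^4$ can be removed from the coefficient of $\log p$ altogether, but an additive term linear in $k$ must remain.

## 2 Related Work

We first review upper bounds, then lower bounds, and then the ideas that we borrow. Below, $d$ is the maximum in-degree.

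Chen, Drton and Wang [1] order the variables from the sources downwards by conditional variance. Gao, Tai and Aragam [3] obtain $O(d\log(p/d))$ samples by subset search, assuming bounded covariance eigenvalues. Daskalakis, Kandiros and Yao [2] remove that assumption and obtain $O((\alpha^{-4}+\tau\alpha^{-2})\,d\log(p/d))$. They also give a polynomial-time method using $O(Vd^4\tau^3\alpha^{-4}\log p)$ samples. Shin, Kang, Lee and Park [12] achieve $O((d^2V\tau\alpha^{-2}+V^2\alpha^{-4})\log p)$ in polynomial time. Our algorithm takes from [12] the use of held-out scores and the recovery of parents from total effects. Its new feature is that the parent step replaces their Lasso in the ordering step.

The closest lower bound is $\Omega((\alpha^{-4}+\tau\alpha^{-2})\log p)$, proved in [2] for a class with no variance constraint. It does not grow with the degree. The bounds of [5] and [3] do contain the degree, but, as [2] points out, it is divided by a quantity of order at least $d\alpha^2$. That observation also shows that bounded covariance *eigenvalues* limit the in-degree. Theorem 1 needs only bounded *diagonals*. We know of no earlier lower bound that grows with $k$ while the variances stay bounded.

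The difficulty of estimating the noise level in a dense regression is well known [13], and Kong and Valiant [8] prove a lower bound linear in the dimension when the covariance is unknown and unrestricted. Our task is to produce this difficulty inside a fully observed network with equal noise variances, no weak edges and few children per vertex. For that we adapt the feedback code of Schalkwijk and Kailath [11], and we use broadcasting on a tree above the threshold of Kesten and Stigum [7]. The squared-cosine prior is the usual one for the van Trees inequality [6].

## 3 Preliminaries

A GBN with equal noise variance is a DAG on $[p]$ together with equations
$$X_i=\sum_{j\in\pi(i)}B_{ij}X_j+N_i .$$
Here $\pi(i)$ is the parent set of $i$, and the $N_i\sim\mathcal N(0,\sigma^2)$ are independent. The matrix of total effects is $A=(I-B)^{-1}$. The covariance and precision matrices are
$$\Sigma=\sigma^2AA^T,\qquad \Omega=\sigma^{-2}(I-B)^T(I-B).$$

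A vertex is *terminal* if it has no children. A set is *ancestral* if it contains the parents of its members. The *Markov blanket* of a vertex consists of its parents, its children and their other parents. Appendix B compares this with the definition in [4]. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance.

### 3.1 Assumptions

**Assumption 1 (Minimum weight).** Every edge has $|B_{ij}|\ge\alpha$, where $0<\alpha\le1$.

**Assumption 2 (Bounded variances).** For all $i$, $\Sigma_{ii}/\sigma^2=\sum_jA_{ij}^2\le V$.

**Assumption 3 (Bounded precision).** For all $i$, $\sigma^2\Omega_{ii}=1+\sum_jB_{ji}^2\le\tau$.

By Assumptions 1 and 3, a vertex has at most $(\tau-1)/\alpha^2$ children. The number of parents has no such obvious bound, since correlated parents can cancel.

For $1\le k<p$, consider all GBNs on $[p]$ that satisfy Assumptions 1–3 and have blankets of size at most $k$. Let $n^*=n^*(p,k,\alpha,V,\tau)$ be the least number of i.i.d. samples from which some estimator recovers the DAG of each of them with probability at least $2/3$.

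## 4 Results

We begin with the structure that the assumptions impose, then build the hard networks, and finally give the algorithm. All proofs are in Appendix A.

### 4.1 Bounding the Markov blanket

The following lemma is proved by removing terminal vertices one at a time, the operation on which the algorithm of [4] rests.

**Lemma 1.** *Let Assumption 2 hold, and let $D_i$ be the number of children of $i$. For every $s>0$,*
$$\sigma^2\Omega\preceq(1+1/s)\,\mathrm{diag}\Big(\big(V+s(V-1)\big)^{D_i}\Big)_{i\in[p]} .$$

**Theorem 1.** *Let Assumption 2 hold, and let all out-degrees be at most $D\ge1$. Then*
$$\lambda_{\min}(\Sigma)\ge\frac{\sigma^2}{e(D+1)V^D},\qquad \sum_jB_{ij}^2\le eDV^D\quad\text{for all } i .$$
*If Assumption 1 also holds, then the maximum in-degree satisfies $d\le eDV^D/\alpha^2$, and every Markov blanket has size at most $(D+1)d$.*

**Remark 1.** Each of Assumptions 1–3 is needed for a bound independent of $p$. A vertex with $d$ independent parents of weight $d^{-1/2}$ violates only the first. With unit weights it violates only the second. The complete DAG with all weights $-1$ has $X_i=N_i-N_{i-1}$ and violates only the third.

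### 4.2 Building large Markov blankets

In all constructions $\sigma=1$. Fix an integer $K\ge1$ and put $a=K^{-1/2}$. For a vertex set $P$, write $\langle P\rangle=a\sum_{i\in P}X_i$. We call a random variable *fresh* if it is a linear combination of the noise variables of the vertices just added.

Let $F$ be a linear form in the existing vertices. A *cell with input $F$* consists of a *head* $h$, with $X_h=F+N_h$, and $K$ *copies* $c$, with $X_c=aX_h+N_c$. The set of copies is the *port* of the cell. Since $Ka^2=1$,
$$\langle\text{port}\rangle=X_h+a\sum_cN_c=F+(\text{fresh noise of variance }2).\tag{1}$$
We use three operations.

- To **fold** some disjoint sets with union $P$, add a cell with input $-\langle P\rangle$ and replace the sets by $P'=P\cup\text{port}$. By (1), $\langle P'\rangle$ is fresh noise of variance 2, however large $P'$ is. Each vertex of $P$ gains one child.
- To **merge** disjoint sets with fan-in $q$, split them into as few groups of at most $q$ sets as possible and fold each group. Repeat until one set remains.
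- To **spread** a cell to depth $l$, make it the root of a complete 8-ary tree of cells of depth $l$. Each new cell has input $\frac12\langle\text{port of the cell above it}\rangle$.

**Lemma 2.** *(i) Let $q\ge4$, $r\ge2$ and $\omega\ge2$. Merging $r$ sets with $\mathrm{Var}\langle P_i\rangle\le\omega$ takes $\lceil\log_qr\rceil$ rounds and at most $r$ cells. The new vertices have variance at most $q^2\omega+2$.*

*(ii) Spread a cell with head $h$ to depth $l$, and let $Q$ be the union of the $8^l$ deepest ports. Then $4^{-l}\langle Q\rangle-X_h$ involves only the noise variables of strict descendants of $h$, and has variance at most 3. All vertices and port sums in the tree have variance at most $\max\{\mathrm{Var}X_h+1,\,8/3\}$.*

Merging already shows that Theorem 1 is nearly tight.

**Proposition 1.** *(i) For all integers $V\ge2$ and $D\ge1$, some GBN with variances at most $V$, out-degree $D$ and weights of magnitude in $[1/2,1]$ has in-degree at least $V^D$.*

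*(ii) Let $V\ge5$ and $\tau\ge2$, let $\alpha^{-2}\ge2$ be an integer, and put $D=\lfloor(\tau-1)/\alpha^2\rfloor$. Some GBN satisfying Assumptions 1–3 has in-degree at least $\lfloor(V-1)/2\rfloor^D/\alpha^2$.*

### 4.3 Hiding a noise variable

An edge $u\to v$ of weight $\alpha$ could be reversed undetectably if the noise variance of $u$ were $1/(1-\alpha^2)$ rather than 1. We supply the missing variance from the low-order digits of an inner product $\beta^TZ$, where $Z$ is a long vector of sources and $\beta$ is unknown.

A sequence of probe vertices measures $\beta^TZ$ with geometrically increasing accuracy. The remaining error is a linear function of observed variables, yet from few samples it looks like independent noise. Spreading keeps the weights needed for this from becoming large. Adding them to a low-variance sum $\langle P\rangle$ keeps them from falling below $\alpha$.

Let $\alpha\le1/2$, and let $q,m\ge4$ be integers. Put
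$$K=\lfloor 1/(4\alpha^2)\rfloor,\qquad M=mK,\qquad T=\lceil\tfrac12\log_qm\rceil,\qquad\lambda=m^{1/(2T)} .$$
Then $4\alpha^2\le a^2\le8\alpha^2$. Also $2\le\lambda\le q$, where the lower bound holds because $\lambda=\sqrt m$ if $T=1$ and $\lambda>q^{(T-1)/T}$ otherwise. Fix $\beta\in[-M^{-1/2},M^{-1/2}]^M$. The network $\mathcal G_+(\beta)$ is built as follows, with fan-in $q$ in all merges.

**Step 1.** Create $M$ sources $Z$. Split them into $m$ sets of size $K$ and merge these into a set $P_0$. Put $F_0=\beta^TZ$.

**Step 2.** For $t=0,\dots,T$:

- Add a cell with input $-2\langle P_t\rangle-F_t$. Its head $y_t$ is the $t$-th *probe*.
- If $t<T$, spread this cell to depth $l_t=\lceil(T-t)\log_4\lambda\rceil$. Let $Q_t$ be the union of the deepest ports, and put
$$F_{t+1}=\lambda\big(F_t+4^{-l_t}\langle Q_t\rangle\big).$$
Merge these ports into a set $Q_t'$. For $t=T$, put $Q_T'=\varnothing$.
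- Fold $P_t$, $Q_t'$ and $\{y_t\}$ into a set $P_{t+1}$.

**Step 3.** Put $\varepsilon=(\sum_{t=0}^T\lambda^{2t})^{-1/2}$, $c_t=\varepsilon\lambda^t$ and $\kappa=\alpha/\sqrt{1-\alpha^2}$. Define the linear form
$$R=\sum_{t=0}^Tc_t\big(X_{y_t}+2\langle P_t\rangle+F_t\big)=\sum_{t=0}^Tc_tN_{y_t}.$$
With $W=\langle P_{T+1}\rangle$, add two vertices
$$X_u=W+\kappa R+N_u,\qquad X_v=(1-\alpha)W+\alpha X_u+N_v .$$

The network $\mathcal G_-(\beta)$ is obtained by exchanging $u$ and $v$.

**Lemma 3.** *The networks $\mathcal G_\pm(\beta)$ have at most $70M$ vertices, weights of magnitude in $[\alpha,6a]$, variances at most $27q^4$, and $\Omega_{ii}\le2+424\,T\alpha^2$. Their DAGs do not depend on $\beta$, and differ only in the direction of the edge between $u$ and $v$.*

**Lemma 4.** *There is a prior on $\beta$ with the following property. Let $\mathbb P_\pm$ be the law of $n$ i.i.d. samples from $\mathcal G_\pm(\beta)$, averaged over the prior. If $n\le M-2$, then*
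$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\frac\pi2\sqrt{\frac n{M-n-1}} .$$

These two lemmas yield our main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that, whenever $\alpha\le1/2$, $\tau\ge3$ and $\min\{V,\tau/\alpha^2\}\ge7000$,*
$$n^*\ \ge\ c\,\Big(\min\big\{k,\,V^{c\tau/\alpha^2}\big\}+\alpha^{-4}\log p\Big).$$

The first term is the new one. The second appears in [2], and we only check that it holds within our class. We have not optimized the constants.

### 4.4 Our algorithm

The algorithm grows an ancestral set $U$. For each remaining vertex, it proposes parents from one half of the data and scores the proposal on the other half. All regressions are ordinary least squares (OLS).

**Algorithm 1.** *Input:* $\alpha$ and two independent batches of $n$ samples. Start with $U=\varnothing$ and repeat the following until $U=[p]$.

1. For $y\notin U$ and $j\in U$, regress $X_y$ on the variables $\{j\}\cup\hat\pi(j)$ in the first batch. Let $\hat A_{yj}$ be the coefficient of $X_j$.
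2. For $y\notin U$, let $C_y=\{i\in U:\ |\hat A_{yi}-\sum_{j\in U}\hat A_{yj}\hat B_{ji}|>\alpha/2\}$.
3. If $|C_y|>n/2$, put $s_y=\infty$. Otherwise regress $X_y$ on $C_y$ in the second batch, and let $s_y$ be the residual sum of squares divided by $n-|C_y|$. Abort if all scores are infinite.
4. Add to $U$ the smallest $y\notin U$ with $s_y\le(1+\alpha^2/3)\min_{z\notin U}s_z$. Set $\hat\pi(y)=C_y$, and obtain row $y$ of $\hat B$ by regressing $X_y$ on $C_y$ in the first batch.

**Theorem 3.** *Let a GBN with maximum in-degree $d$ satisfy Assumptions 1–3, and let $\delta\in(0,1)$. If*
$$n\ge2d+3200\,V\tau^2\alpha^{-4}\log(10p^2/\delta),$$
*then with probability at least $1-\delta$ Algorithm 1 returns the true DAG, and every weight to within $\alpha$.*

Since $d\le k$, and Theorem 1 also bounds $d$, Theorems 1–3 combine as follows.

**Corollary 1.** *Fix $V\ge7000$ and $\tau\ge3$, and let $\alpha\le1/50$. With $c>0$ and all implied constants depending only on $V$ and $\tau$,*
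$$n^*=\begin{cases}\Theta(k+\alpha^{-4}\log p)&\text{if } k\le e^{c/\alpha^2},\\[2pt] e^{\Theta(1/\alpha^2)}+\Theta(\alpha^{-4}\log p)&\text{if } e^{c/\alpha^2}<k<p.\end{cases}$$

**Remark 2.** Small weights are not the cause of the difficulty. Take $\alpha=1/2$, $q=4$ and $m=\lfloor p/70\rfloor$ in Lemmas 3 and 4. The networks have weights of magnitude in $[1/2,6]$, variances below 7000 and out-degree $O(\log p)$, and orienting one edge takes $\Omega(p)$ samples. With the same weights and variances but out-degree $o(\log p)$, Theorems 1 and 3 show that $p^{o(1)}$ samples recover the whole DAG.

**Concluding remarks.** Some quantitative questions remain open. We have not determined the constant in the exponent in Corollary 1, or the best dependence on $V$ and $\tau$ in the coefficient of $\log p$. Our proof of Theorem 2 also needs $V$ to exceed a large constant, and it would be interesting to know whether the linear lower bound holds for every $V>1$.

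## Appendix A: Detailed Proofs

All statements, and Algorithm 1, are invariant under a common rescaling of the variables. We therefore take $\sigma=1$.

**Proof of Lemma 1.** We use induction on the number of vertices, the empty network being trivial. Let $y$ be terminal, with weight vector $w$ supported on $P=\pi(y)$. Let $\Sigma'$ and $\Omega'$ belong to the network without $y$, and let $\Omega'\preceq\mathrm{diag}(h_i)$ be the inductive bound. For $x=(x',x_y)$,
$$x^T\Omega x=x'^T\Omega'x'+(x_y-w^Tx')^2\le\sum_{i\ne y}h_ix_i^2+(1+1/s)x_y^2+(1+s)(w^Tx')^2 .$$

Let $x_P$ agree with $x'$ on $P$ and vanish elsewhere. We have $w^T\Sigma'w=\mathrm{Var}X_y-1\le V-1$. The Cauchy–Schwarz inequality and a second use of the inductive bound give
$$(w^Tx')^2=(w^Tx_P)^2\le(w^T\Sigma'w)(x_P^T\Omega'x_P)\le(V-1)\sum_{i\in P}h_ix_i^2 .\tag{2}$$
So $y$ receives the coefficient $1+1/s$. The coefficient of each parent of $y$ is multiplied by $1+(1+s)(V-1)=V+s(V-1)$, and all others are unchanged. ∎

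**Proof of Theorem 1.** Lemma 1 with $s=1/D$ gives
$$\lambda_{\max}(\Omega)\le(D+1)(1+1/D)^DV^D\le e(D+1)V^D .$$

Now fix a vertex $y$ and delete all vertices after it in a topological order. Each parent of $y$ has at most $D-1$ other children. Choose $s=1/(D-1)$, or $s=1$ if $D=1$. Then $h_i\le eDV^{D-1}$ for each parent $i$ in (2). Taking $x'=w$ there gives $\|w\|^4\le eDV^D\|w\|^2$, which is the second claim.

Under Assumption 1, $\alpha^2|\pi(y)|\le\|w\|^2$. Finally, a blanket contains at most $d$ parents, $D$ children and $D(d-1)$ other parents of those children. ∎

**Proof of Lemma 2.** (i) A round turns $r'\ge2$ sets into $\lceil r'/q\rceil\le r'/2$ sets, using one cell for each. This gives both counts. Every input is, up to sign, a sum of at most $q$ variables of variance at most $\omega$. Since $a\le1$, the vertices of a cell with input $F$ have variance at most $\mathrm{Var}F+2$.

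(ii) Let $L_i$ be the sum of $\langle\text{port}\rangle$ over the cells at depth $i$. By (1), $L_0-X_h$ has variance 1, and $L_i-4L_{i-1}$ is fresh noise of variance $2\cdot8^i$. Hence $4^{-l}L_l-X_h$ has variance $1+\sum_{i=1}^l2\cdot8^i/16^i\le3$.

A port sum of variance $z$ is followed by port sums of variance $z/4+2\le\max\{z,8/3\}$. No vertex of a cell has larger variance than its port sum. ∎

**Proof of Proposition 1.** (i) Put $\rho=1-1/V$. We build blocks, each carrying a linear form of variance $\rho$ that involves all of its vertices. A block of height 0 is a source $X$ with the form $\sqrt\rho\,X$.

For the next height, take $V$ independent blocks. The sum $F$ of their forms has variance $V-1$. Add a vertex $X=-F+N$, which has variance $V$. The new form is $F+\rho X=F/V+\rho N$, whose variance is $(V-1)/V^2+\rho^2=\rho$.

All weights equal $-\rho$ or $-\sqrt\rho$, and each existing vertex gains one child per level. The last vertex of a block of height $D$ has all $V^D$ sources as parents.

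(ii) Take $K=\alpha^{-2}$ and $q=\lfloor(V-1)/2\rfloor$. Merge $q^D$ sets of $K$ sources each, in $D$ rounds. All weights are $\pm\alpha$.

The sums being folded together are independent, so heads have variance at most $2q+1\le V$. Copies have variance at most $\alpha^2V+1\le V$. A head has $K\le D$ children, and any other vertex has at most $D$. The last head has all $Kq^D$ sources as parents. ∎

**Proof of Lemma 3.**

*Weights.* Unrolling the recursion gives
$$F_t=\lambda^t\beta^TZ+\sum_{j<t}\lambda^{t-j}4^{-l_j}\langle Q_j\rangle .\tag{3}$$
The sources and the sets $Q_j$ with $j<t$ are disjoint subsets of $P_t$. Since $\lambda^TM^{-1/2}=a$ and $4^{l_j}\ge\lambda^{T-j}$, every coefficient of $F_t$ has magnitude at most $a$. Thus $y_t$ has parent set $P_t$, with weights in $[-3a,-a]$.

We have $c_t\le\lambda^{t-T}$, so $\sum_tc_t\le2$. Hence $R$ is supported on $P_{T+1}$, with coefficients in $[0,1+6a]\subseteq[0,7]$. As $\kappa\le a/\sqrt3$, the vertex $u$ has parent set $P_{T+1}$, with weights in $[a,5.05a]$.

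The weights into $v$ are $(1-\alpha)a$ and $\alpha$. All remaining weights are $\pm a$ or $a/2$. Since $a/2\ge\alpha$, this proves the claims about the weights and the DAGs.

*Variances.* Each $\langle P_t\rangle$ has variance 2, and $\mathrm{Var}F_0\le1$. By Lemma 2(ii) and the equation of $y_t$,
$$F_{t+1}=\lambda\big(-2\langle P_t\rangle+N_{y_t}+\xi_t\big),$$
where the three terms are independent and $\mathrm{Var}\,\xi_t\le3$. So $\mathrm{Var}F_t\le12q^2$ for all $t$, and $\mathrm{Var}X_{y_t}\le24q^2+17$.

By Lemma 2(ii), the probe cells and their trees have variances and port sum variances at most $26q^2$. Every fold therefore creates vertices of variance at most $26q^4+2\le27q^4$. Finally, $X_u$ and $X_v$ have variance $2+1/(1-\alpha^2)<4$.

*Size.* We have $8^{l_t}\le8\lambda^{3(T-t)/2}$, $\lambda\ge2$ and $\lambda^T=\sqrt m$. The number of cells added by spreading is therefore at most
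$$\frac87\cdot\frac{8m^{3/4}}{1-2^{-3/2}}\le15m .$$
Merging the deepest ports adds at most $15m$ cells, and Step 1 adds at most $m$. There are $T+1\le m$ probe cells and $T+1$ further folds. Each of these at most $33m$ cells has at most $2K$ vertices. The total is at most $M+66M+2\le70M$.

*Precision.* Each merge starts from at most $8m\le q^{2T+2}$ sets, and a vertex belongs to the sets of at most one merge. The squared weights leaving a vertex add up to at most the following amounts.

| Children | Contribution |
|---|---|
| its own copies | $1$ |
| heads in a spreading tree | $2a^2$ |
| heads in a merge | $(2T+2)a^2$ |
| heads of the folds that form $P_1,\dots,P_{T+1}$ | $(T+1)a^2$ |
| probes | $9(T+1)a^2$ |
| $u$ and $v$ | $27a^2$ |

Hence $\Omega_{ii}\le2+(12T+41)a^2\le2+424\,T\alpha^2$. ∎

**Proof of Lemma 4.**

*The prior.* Put $b=M^{-1/2}$. Let the coordinates of $\beta$ be independent, with density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$. The square root $\psi$ of the joint density is Lipschitz on $\mathbb R^M$. Moreover, $\int\partial_i\psi\,\partial_j\psi$ equals $\pi^2M/4$ if $i=j$ and 0 otherwise. For every fixed $\Delta\in\mathbb R^M$ it follows that
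$$\mathrm{TV}(\beta-\Delta,\beta)\le\|\psi(\cdot+\Delta)-\psi\|_{L^2}\le\|\Delta^T\nabla\psi\|_{L^2}=\frac\pi2\sqrt M\,\|\Delta\| .\tag{4}$$

*Reducing the data.* Consider one sample. Put
$$Y_t=N_{y_t}-\lambda^t\beta^TZ,\qquad \tilde X_u=X_u-W,\qquad \tilde X_v=X_v-W .$$
By (3), $X_{y_t}-Y_t$ is a linear form in earlier vertices whose coefficients do not involve $\beta$. Only the probes, $u$ and $v$ have equations that depend on $\beta$ or on the sign $\pm$. So the sample is a fixed function of $(Z,Y,\tilde X_u,\tilde X_v)$ and the independent noise variables of the remaining vertices.

The vector $(c_t)$ has norm 1, and $Y_t=N_{y_t}-c_t\beta^TZ/\varepsilon$. The component of $Y$ orthogonal to $(c_t)$ is thus pure noise, independent of $R$. The component along $(c_t)$ is $-J/\varepsilon$, where
$$J=\beta^TZ-\varepsilon R .$$
By the data processing inequality, it suffices to compare the two laws of $n$ samples of $(Z,J,\tilde X_u,\tilde X_v)$.

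*A symmetric reference law.* Under $\mathcal G_+(\beta)$ we have $\tilde X_u=\kappa R+N_u$ and $\tilde X_v=\alpha\tilde X_u+N_v$. Both have variance $1/(1-\alpha^2)$, so the pair is exchangeable.

The standard normal variable $G=\sqrt{1-\alpha^2}\,\tilde X_u$ has correlation $\alpha$ with $R$. Write $R=\alpha G+\sqrt{1-\alpha^2}\,G'$, where $G'$ is standard normal and independent of $(\beta,Z,\tilde X_u,\tilde X_v)$. Stack the $n$ samples, so that $\mathbf Z$ is an $n\times M$ matrix and
$$\mathbf J=\mathbf Z\beta-\varepsilon\alpha\,\mathbf G-\varepsilon\sqrt{1-\alpha^2}\,\mathbf G' .$$

Let $\mathbb Q$ be the law obtained by deleting the term $\varepsilon\alpha\mathbf G$. Under $\mathbb Q$, the pair $(\mathbf Z,\mathbf J)$ is independent of the samples of $(\tilde X_u,\tilde X_v)$. Therefore $\mathbb Q$ is invariant under exchanging $u$ and $v$.

*Distance to the reference law.* The deleted term is restored by replacing $\beta$ with $\beta-\Delta$, where
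$$\Delta=\varepsilon\alpha\,\mathbf Z^T(\mathbf Z\mathbf Z^T)^{-1}\mathbf G .$$
Condition on $\mathbf Z$, $\mathbf G'$ and the samples of $(\tilde X_u,\tilde X_v)$. These are independent of $\beta$ and determine $\Delta$. By (4), the distance to $\mathbb Q$ is at most $\frac\pi2\sqrt M\,\mathbb E\|\Delta\|$.

The inverse Wishart mean is $\mathbb E(\mathbf Z\mathbf Z^T)^{-1}=I_n/(M-n-1)$, and $\mathbf G$ is independent of $\mathbf Z$. Hence
$$\mathbb E\|\Delta\|^2=\frac{\varepsilon^2\alpha^2n}{M-n-1}.$$
Also $\varepsilon\le\lambda^{-T}=1/(a\sqrt M)$ and $\alpha\le a/2$, so $\varepsilon\alpha\sqrt M\le1/2$. The distance to $\mathbb Q$ is therefore at most $\frac\pi4\sqrt{n/(M-n-1)}$.

By symmetry the same bound holds for $\mathcal G_-$. The triangle inequality completes the proof. ∎

**Proof of Theorem 2.** It suffices to prove each term separately.

*The second term.* Take $r=\lfloor p/2\rfloor$ disjoint edges of weight $\alpha$, and let $\mathcal P_j$ be the law with edge $j$ reversed. Its Kullback–Leibler divergence from the unreversed law is
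$$\tfrac12\left\|\begin{pmatrix}1&-\alpha\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}\right\|_F^2-1=\frac{\alpha^4}2 .$$
All these networks belong to the class. For $r\ge4$, Fano's inequality gives $n^*\alpha^4/2\ge\frac23\log r-\log2\ge\frac16\log r$. For $r<4$, Pinsker's inequality gives $n^*\alpha^4\ge4/9$. Thus $n^*\ge c\,\alpha^{-4}\log p$.

*The first term.* If $k<280K$, then $k<70/\alpha^2$ and the second term already gives the claim. Otherwise put
$$q=\lfloor(V/27)^{1/4}\rfloor,\qquad T_0=\Big\lfloor\frac{\tau-2}{424\alpha^2}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac k{70K}\Big\rfloor,\ q^{2T_0}\Big\}.$$
The hypotheses give $q\ge\max\{4,V^{1/8}\}$ and $T_0\ge\tau/(2544\alpha^2)\ge1$. Hence $m\ge4$, $T\le T_0$, and
$$M\ge\min\big\{k/140,\ V^{\tau/(10176\alpha^2)}\big\}.$$

By Lemma 3, the networks $\mathcal G_\pm(\beta)$ satisfy Assumptions 1–3 and have at most $70M\le k$ vertices. After adding isolated vertices, they belong to the class.

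If $1\le n\le M/30$, then $M-n-1\ge28n$, and Lemma 4 gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)<0.3$. Draw the sign uniformly and $\beta$ from the prior. Any estimator then finds the correct DAG with probability less than $0.65<2/3$. So $n^*>M/30$. ∎

**Proof of Theorem 3.** Call $y\notin U$ *ready* if $\pi(y)\subseteq U$. Define deterministic ancestral sets $\varnothing=U_0\subset\dots\subset U_p$ by always adding the smallest ready vertex. For each $U_t$, compute the quantities in steps 1–3 using the true parent sets of the vertices in $U_t$. We show that, with probability at least $1-\delta$, step 4 produces $U_{t+1}$ and the correct new parent set for every $t$. The theorem then follows by induction.

*Concentration.* Put $\ell=\log(10p^2/\delta)$ and $\eta=\sqrt{8\ell/n}\le\alpha^2/(20\tau\sqrt V)$. A standard normal $g$ has $|g|\le\sqrt{2\ell}$ except with probability $2e^{-\ell}$. By [9, Lemma 1], for $\nu\ge\ell$ we have $|\chi^2_\nu/\nu-1|\le4\sqrt{\ell/\nu}$ except with probability $2e^{-\ell}$. For $\nu\ge n/2$ this deviation is at most $\alpha^2/10$.

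In a jointly Gaussian regression of $Y$ on $r$ regressors, the error in the OLS coefficient of $X_i$ is distributed as
$$\sqrt{\frac{\mathrm{Var}(Y\mid\text{all regressors})}{\mathrm{Var}(X_i\mid\text{other regressors})}}\cdot\frac g{\sqrt{\chi^2_{n-r+1}}} .$$
In step 1, the population residual of $X_j$ on its parents is $N_j$. So the population coefficient is $A_{yj}$, and the variance ratio is at most $V$. For $\hat B_{ji}$ the ratio is at most $\Omega_{ii}\le\tau$. In both cases there are at least $n-d\ge n/2$ degrees of freedom. Except with probability $8p^2e^{-\ell}$, all these estimates satisfy
$$|\hat A_{yj}-A_{yj}|\le\eta\sqrt V,\qquad|\hat B_{ji}-B_{ji}|\le\eta\sqrt\tau\le\alpha .\tag{5}$$

Given the first batch, each finite score is $\mathrm{Var}(X_y\mid X_{C_y})\,\chi^2_\nu/\nu$ with $\nu\ge n/2$. Except with probability $2p^2e^{-\ell}$, all finite scores have relative error at most $\alpha^2/10$. The two failure probabilities add up to $\delta$.

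*Ready vertices.* If $y$ is ready for $U=U_t$, then $A_{yj}=0$ for $j\notin U\cup\{y\}$. The identity $A(I-B)=I$ gives, for $i\in U$,
$$B_{yi}=\sum_{j\in U}A_{yj}(I-B)_{ji}.$$
This sum, and its estimate in step 2, involve only $i$ and its children, which make at most $\tau/\alpha^2$ terms. By (5), Assumptions 2 and 3 and the Cauchy–Schwarz inequality, the error of the estimate is at most
$$\frac{2\eta\tau\sqrt V}\alpha+\frac{\eta^2\tau\sqrt{V\tau}}{\alpha^2}\le\frac{3\eta\tau\sqrt V}\alpha<\frac\alpha2 .$$
Hence $C_y=\pi(y)$ and $|s_y-1|\le\alpha^2/10$.

*Other vertices.* If $y$ is not ready, let $i$ be its last parent outside $U$ in a topological order. Since $U$ is ancestral, the edge is the only directed path from $i$ to $y$, so $A_{yi}=B_{yi}$. Therefore
$$\mathrm{Var}(X_y\mid X_{C_y})\ge\mathrm{Var}(X_y\mid X_U)=\sum_{j\notin U}A_{yj}^2\ge1+\alpha^2 ,$$
and $s_y\ge(1+\alpha^2)(1-\alpha^2/10)\ge1+\frac45\alpha^2$.

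The threshold in step 4 consequently lies between $1+\frac15\alpha^2$ and $1+\frac7{15}\alpha^2$. Exactly the ready vertices pass it. ∎

## Appendix B: Discussion

### B.1 Computational complexity

Each $\hat A_{yj}$ is computed once, and each of the $p$ rounds computes at most $p$ scores. Algorithm 1 thus solves $O(p^2)$ OLS problems and performs $O(p^4)$ further arithmetic operations. It does not need to know $k$, $d$, $V$, $\tau$ or $\sigma$.

### B.2 Effective influence and faithfulness

In [4], the Markov blanket is defined through the *effective influence* $B_{ij}+B_{ji}-\sum_lB_{li}B_{lj}=-\sigma^2\Omega_{ij}$. Cancellations can make the resulting size $k'$ smaller than our $k$, and the restricted strong adjacency faithfulness condition of [4] is designed to exclude them.

Our lower bound does not rely on such cancellations. In $\mathcal G_+(\beta)$, the weights entering any one vertex have a common sign. Each common child therefore contributes at most $-\alpha^2$ to an effective influence, and so does a negative edge. The only positive edges whose endpoints share a child are those into $u$. For these the influence is at least $a-\alpha(1-\alpha)a\ge3a/4$. So, in every ancestral subnetwork, any two vertices that are adjacent or share a child have effective influence of magnitude at least $\alpha^2$. The same holds for $\mathcal G_-(\beta)$, and $k'=k$ for both.

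Our upper bound also transfers to $k'$. The squared norm of a row of $I-B$ is at most $\sigma^2\lambda_{\max}(\Omega)\le(k'+1)\tau$. Hence Theorem 3 applies with $d\le(k'+1)\tau/\alpha^2$, with no faithfulness assumption.

Finally, the bound stated in [4] scales as $\alpha^{-2}$. The disjoint-edge example in the proof of Theorem 2 shows that $\alpha^{-4}$ is unavoidable, in agreement with [2]. For this reason we have compared the bounds through their dependence on $k$ and $p$.
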